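# How Many Nodes Does a Grid Cluster Need in the Generalized TSP?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Euclidean Generalized Traveling Salesman Problem in grid clusters, the unit grid splits a finite planar set into $k$ clusters, and one seeks a shortest tour through one node of each. It is known that $O(1/\varepsilon^2)$ nodes per cluster preserve the optimum within a factor of $1+\varepsilon$ when $k>4$. We ask how many nodes must be kept by a rule that sees one cluster at a time and has to work for all instances with $k>4$. We prove that the worst-case answer is $\Theta(1/\varepsilon)$. If all nodes are at least a fixed distance $\sigma\in(0,1/4]$ from the grid lines, the answer drops to $\varepsilon^{-3/4+o(1)}$. For fixed $\varepsilon$, the upper bounds are attained in linear time. The exponent $3/4$ comes from a connection with the minimal distance problem for points and lines.

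**Keywords:** Generalized traveling salesman, Grid clusters, Coresets, Point–line incidences

## 1 Introduction

The Generalized Traveling Salesman Problem (GTSP) combines two decisions. One must pick a representative of each of $k$ given clusters and then order the representatives into a short cycle. Large clusters make the first decision expensive, so it is natural to discard as many nodes as possible before solving the problem.

Clusters cut out by a planar grid were studied by Feremans, Grigoriev and Sitters [6] for spanning trees, and by Bhattacharya et al. [3] for both trees and tours. Khachay and Neznakhina [9] gave three approximation schemes for the tour problem. Their first scheme begins by rounding each cluster to $O(1/\varepsilon^2)$ points. This step never looks at the other clusters. Its output therefore remains valid when they are added, removed or changed, provided that $k>4$.

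We ask how small the output of such a step can be. We have found no earlier treatment of this question, and no stated bound better than the quadratic one. Gutin and Karapetyan [8] delete a node if, for every possible pair of tour neighbours, another node of its cluster is at least as good. Their test uses the whole instance and gives no size guarantee. Planar $\varepsilon$-kernels [1] have size $O(\varepsilon^{-1/2})$, but they approximate linear functions, which corresponds to very distant tour neighbours.

The answer depends on recent work in incidence geometry. Suppose that $N$ points in the unit square each carry a line, and each line stays at distance at least $\delta$ from all the other points. Cohen, Pohoata and Zakharov [5] proved that $N\le\delta^{-3/2-o(1)}$, and Pohoata [10] showed that this exponent is sharp. In our problem the lines are replaced by ellipses of arbitrary width, whose foci are the tour neighbours of a node.

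Let $m(\varepsilon,\sigma)$ be the number of nodes per cluster that must be kept when all nodes are at distance at least $\sigma$ from the grid lines (Definition 1). Put $r=1+\sigma/\varepsilon$. We prove that, for all $\varepsilon\in(0,1)$, $\sigma\in[0,1/4]$ and $\eta>0$,

$$c_\eta\,\varepsilon^{-1}r^{-1/4-\eta}\ \le\ m(\varepsilon,\sigma)\ \le\ C\,\varepsilon^{-1}r^{-1/4}\log^4(2r). \tag{1}$$

Here $C$ is absolute and $c_\eta>0$ depends only on $\eta$. For unrestricted grid clusters we have $r=1$, and the bounds agree up to a constant factor.

Section 2 gives the definitions. Section 3 describes a reduction scheme and proves the upper bound. Section 4 constructs clusters from which no node can be deleted, and Section 5 lists the remaining questions.

## 2 Problem statement

An instance of the Euclidean GTSP in $k$ Grid Clusters (EGTSP-$k$-GC) is a set of $n$ nodes in the plane. Its clusters are its nonempty intersections with the cells $[i,i+1)\times[j,j+1)$, $i,j\in\mathbb Z$. A tour visits exactly one node of each cluster, and $\mathrm{OPT}$ is the least Euclidean length of a tour. As in [9], we assume $k>4$.

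A set has *margin* $\sigma$ if all its points are at distance at least $\sigma$ from the grid lines. Every set has margin $0$. We write $A\lesssim B$ for $A=O(B)$, with an absolute constant unless stated otherwise. Running times refer to the real RAM with the floor function.

**Definition 1.** A *reduction rule* assigns to each finite nonempty $P\subset[0,1)^2$ a nonempty subset of $P$. It is applied to each cluster separately, in the coordinates of its cell. It is an *$(\varepsilon,\sigma)$-rule* if it increases the optimum by a factor of at most $1+\varepsilon$ on every instance of margin $\sigma$ with $k>4$. We denote by $m(\varepsilon,\sigma)$ the least $m$ such that some $(\varepsilon,\sigma)$-rule keeps at most $m$ nodes of every cluster of margin $\sigma$.

Put $d(a,p,b)=|ap|+|pb|$. Call $Q\subseteq P$ a *$\gamma$-core* of $P$ if, for each $p\in P$ and all points $a,b$ outside the interior of the cell, some $q\in Q$ satisfies

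$$d(a,q,b)\le d(a,p,b)+\gamma .$$

We use a packing argument of the kind in [3]. Among any five cells, two are at distance at least $1$. Any four consecutive edges of a tour therefore have total length at least $1$, and so $k\le4\,\mathrm{OPT}$. Now replace the nodes of an optimal tour, one at a time, by nodes of $\gamma$-cores. The length grows by at most $k\gamma\le4\gamma\,\mathrm{OPT}$. This gives the following criterion.

**Lemma 1.** *A rule that always returns an $(\varepsilon/4)$-core is an $(\varepsilon,\sigma)$-rule for every $\sigma$.*

## 3 A reduction scheme for grid clusters

We first describe the scheme and bound its output in terms of an extremal problem about ellipses. Sections 3.2 and 3.3 provide the incidence estimates for that problem, and Section 3.4 applies them.

### 3.1 Reduction based on greedy covering

Algorithm 1 uses the subcells of [9], together with a quadtree and portals in the manner of Arora [2]. For a square $S$ of side $s$, let $S^+$ be the concentric square of side $31s$. Call $S$ *deep* if $S^+$ is contained in the closed cell.

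---

**Algorithm 1** Reduction of one cluster

**Input:** a cluster $P$ and an accuracy $\varepsilon\in(0,1)$.
**Output:** an $(\varepsilon/4)$-core of $P$.

1. Let $t$ be the least power of two with $t\ge24/\varepsilon$. Split the cell into $t^2$ equal subcells, and mark one node in each nonempty subcell.
2. Build a quadtree on the cell, stopping at squares that are deep or have side $1/t$.
3. In each nonempty leaf of side $1/t$, select the marked node.
4. For each leaf $S$ of side $s>1/t$, do the following.
   - Place portals along the boundary of $S^+$ with spacing $1/t$.
   - Form a *demand* $(a,p,b)$ for each marked node $p\in S$ and each pair of portals $a,b$, possibly equal. A marked node $q\in S$ *serves* this demand if $d(a,q,b)\le d(a,p,b)+1/t$.
   - Repeatedly select a marked node of $S$ that serves the most remaining demands, until none remain.
5. Return the selected nodes.

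---

Every demand is served by its own node, so the algorithm terminates. Its running time is $O(|P|)+t^{O(1)}$.

To check the accuracy, take $v\in P$ and points $a,b$ outside the interior of the cell. Replacing $v$ by the marked node $p$ of its subcell increases $d(a,v,b)$ by at most $2\sqrt2/t$. If $p$ was selected in step 3, we are done.

Otherwise, let $S$ be the leaf containing $p$. The segments $pa$ and $pb$ meet the boundary of $S^+$ at points $a'$ and $b'$, each within $1/(2t)$ of a portal. A selected node $q$ serving the corresponding demand satisfies $d(a',q,b')\le d(a',p,b')+3/t$. Adding $|aa'|+|bb'|$ and using the triangle inequality gives

$$d(a,q,b)\le d(a,p,b)+3/t\le d(a,v,b)+6/t\le d(a,v,b)+\varepsilon/4 .$$

The size of the output is controlled by the following quantity.

**Definition 2.** A family of triples $(a_i,p_i,b_i)$ is *$\tau$-irreducible* if

1. $|p_ip_j|\le1$, $|a_ip_i|\ge10$ and $|b_ip_i|\ge10$ for all $i,j$;
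2. $d(a_i,p_j,b_i)>d(a_i,p_i,b_i)+\tau$ for all $i\ne j$.

Let $M(\tau)$ be the largest size of such a family.

Consider one greedy step. Suppose that $U$ demands remain and the best node serves $\Delta$ of them. Join two remaining demands by an edge if the node of one serves the other. This graph has at most $U(\Delta-1)$ edges. By Turán's theorem, it has an independent set of size at least $U/(2\Delta)$.

After scaling by $1/(\sqrt2s)$, that independent set is $\tau$-irreducible for $\tau=1/(\sqrt2st)<1/2$. Hence $\Delta\ge U/(2M(\tau))$. Initially there are $O((st)^4)$ demands, so we obtain the next lemma.

**Lemma 2.** *Algorithm 1 returns an $(\varepsilon/4)$-core. In a leaf of side $s>1/t$, it selects $O(M(\tau)\log(2st))$ nodes, where $\tau=1/(\sqrt2st)$.*

### 3.2 A lower bound for incidences

A *configuration* is a family of $N$ triples $(x_i,y_i,\theta_i)\in[0,1]\times\mathbb R\times[0,1]$. Each triple describes a point and a line through it, $\ell_i(x)=y_i+\theta_i(x-x_i)$. The vertical offsets $z_{ij}=y_j-\ell_i(x_j)$ satisfy

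$$z_{ij}+z_{ji}=(x_j-x_i)(\theta_j-\theta_i). \tag{2}$$

Pairs $(i,j)$ are ordered, and $i=j$ is allowed.

We need a weighted counterpart of the incidence lower bound in [5, Theorem 1.9]. We derive it directly from a positive definite kernel, in the style of Delsarte's method. The exponents in the kernel were suggested by the operator inequality of Chen and Siedentop [4].

Define

$$\mathcal Df(z)=\int_{\mathbb R}\frac{f(z)-f(z')}{|z-z'|^{3/2}}\,dz',\qquad H(z)=H_{\alpha,\beta}(z)=|z-\alpha|^{-1/2}|z-\beta|^{-1/2},$$

where $\alpha\ne\beta$. We first determine the sign of $\mathcal DH$ at a point other than $\alpha,\beta$. By translation, take this point to be $0$. Put $a=1/\alpha$, $b=1/\beta$, $\mu=a+b$ and $c=|ab|$. The substitution $s=1/z'$ gives

$$-\frac{\mathcal DH(0)}{H(0)}=\lim_{T\to\infty}\bigl(G_T-4\sqrt T\bigr),\qquad G_T=\int_{c/T<|s|<T}\Bigl|s+\frac{ab}s-\mu\Bigr|^{-1/2}ds .$$

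Next use Boole's substitution $v=s-c/s$. It maps each of the two intervals of integration onto $(-T',T')$, where $T'=T-c/T$. With $Y=\sqrt{v^2+4c}$, the inverse branches are $s_\pm=(v\pm Y)/2$, and their derivatives are $(1\pm v/Y)/2$.

If $ab<0$, then $s+ab/s=v$, and

$$G_T=\int_{-T'}^{T'}|v-\mu|^{-1/2}dv=4\sqrt T+o(1).$$

If $ab>0$, then $s_\pm+ab/s_\pm=\pm Y$. The terms odd in $v$ cancel, leaving

$$G_T=\int_0^{T'}\bigl(|Y-\mu|^{-1/2}+|Y+\mu|^{-1/2}\bigr)dv .$$

Put $v_0=|a-b|$. Then $Y^2-\mu^2=v^2-v_0^2$ and $Y+|\mu|\ge v+v_0$. For two positive numbers with a fixed product, the sum of their inverse square roots increases with the larger number. Therefore

$$G_T\ge\int_0^{T'}\bigl(|v-v_0|^{-1/2}+|v+v_0|^{-1/2}\bigr)dv=4\sqrt T+o(1).$$

In both cases the limit is nonnegative, which proves the following.

**Lemma 3.** *If $z\notin\{\alpha,\beta\}$, then $\mathcal DH_{\alpha,\beta}(z)\le0$.*

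Now fix $0<w\le4$. Put $\rho=w/4$, $\psi(z)=\max(0,1-|z|/\rho)$ and $\kappa=\mathcal D\psi$. The function $\kappa$ is continuous and even, and

$$|\kappa(z)|\lesssim\rho^{-1/2}\min(1,|z/\rho|^{-3/2}).$$

Its Fourier transform is nonnegative and integrable:

$$\widehat\kappa(\lambda)=c_0|\lambda|^{1/2}\rho\left(\frac{\sin(\rho\lambda/2)}{\rho\lambda/2}\right)^2,\qquad c_0=\int_{\mathbb R}\frac{1-\cos z}{|z|^{3/2}}\,dz>0 .$$

If $|\alpha|,|\beta|>\rho$, then $H$ is smooth near the support of $\psi$. The double integrals $\int H\,\mathcal D\psi$ and $\int\psi\,\mathcal DH$ then converge absolutely, and symmetrizing in $z,z'$ shows that they are equal. By Lemma 3,

$$\int H\kappa\le0\qquad\text{whenever }|\alpha|,|\beta|>\rho. \tag{3}$$

For arbitrary $\alpha\ne\beta$, we have

$$\int H|\kappa|\lesssim\rho^{-1/2}\log\Bigl(1+\sqrt{\rho/|\alpha-\beta|}\Bigr). \tag{4}$$

To see this, scale to $\rho=1$ and put $g=|\alpha-\beta|$. If $g\ge1$, use $H\le\sqrt{2/g}\,(|z-\alpha|^{-1/2}+|z-\beta|^{-1/2})$. If $g<1$, the integral of $H$ over $|z-\alpha|\le2$ is $O(\log(2/g))$, and $H\le1$ elsewhere.

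Consider a configuration contained in $[0,1]^3$, and put

$$u_{ij}=\max(|x_i-x_j|,w),\qquad v_{ij}=\max(|\theta_i-\theta_j|,w).$$

Choose $i$ uniformly at random, and add independent uniform elements of $[0,\rho]$ to $x_i$ and $\theta_i$. This gives a random triple $(x,y,\theta)$ with line $\ell$. Let $(x',y',\theta')$ be an independent copy, with index $j$ and line $\ell'$. We estimate

$$\mathcal E=\int_{\mathbb R}\mathbb E\Bigl[|s-x|^{-1/2}|s-x'|^{-1/2}\,\kappa\bigl(\ell'(s)-\ell(s)\bigr)\Bigr]ds$$

in two ways. By Fourier inversion, the expectation equals

$$\frac1{2\pi}\int_{\mathbb R}\widehat\kappa(\lambda)\,\Bigl|\mathbb E\bigl[|s-x|^{-1/2}e^{\mathrm i\lambda\ell(s)}\bigr]\Bigr|^2d\lambda\ \ge0 .$$

For $s\in[0,1]$ we have $|s-x|\le2$ and $|\ell(s)|\le5$. If also $|\lambda|\le1/5$, the inner expectation has real part at least $\cos(1)/\sqrt2$. Hence $\mathcal E\gtrsim\rho$.

For the second estimate, put $\alpha=\ell'(x)-\ell(x)$ and $\beta=\ell'(x')-\ell(x')$. Then

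$$|\alpha-\beta|=|x-x'|\,|\theta-\theta'|,\qquad|\alpha+z_{ji}|\le3\rho,\qquad|\beta-z_{ij}|\le3\rho .$$

Almost surely $\alpha\neq\beta$. Exchanging the integral and the expectation, and substituting $z=\ell'(s)-\ell(s)$, gives $\mathcal E=\mathbb E\int H_{\alpha,\beta}\,\kappa$.

Given $i$ and $j$, the variables $|x-x'|^{-1/2}$ and $|\theta-\theta'|^{-1/2}$ are independent, with means $O(u_{ij}^{-1/2})$ and $O(v_{ij}^{-1/2})$. By (4) and Jensen's inequality,

$$\mathbb E\Bigl[\int H_{\alpha,\beta}|\kappa|\ \Big|\ i,j\Bigr]\lesssim\rho^{-1/2}\log\Bigl(1+\sqrt{w/(u_{ij}v_{ij})}\Bigr).$$

This bound also justifies the exchange. By (3), a pair with $|z_{ij}|>w$ and $|z_{ji}|>w$ contributes at most zero to $\mathcal E$. Each pair has probability $N^{-2}$, and the last bound is symmetric in $i,j$. Comparing the two estimates yields the required inequality.

**Lemma 4.** *For every configuration in $[0,1]^3$ and every $0<w\le4$,*

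$$N^2w^{3/2}\lesssim\sum_{(i,j):\,|z_{ij}|\le w}\log\Bigl(1+\sqrt{w/(u_{ij}v_{ij})}\Bigr).$$

### 3.3 Configurations with empty strips

In an irreducible family, each point lies just inside an ellipse that contains no other point. Many points may lie just outside that ellipse, so a line through the point need not stay far from the others. We therefore work with a one-sided condition.

**Definition 3.** A configuration is *$(w,K)$-admissible* if

1. no offset $z_{ij}$ lies in $(w,2w)$;
2. every subfamily in which all pairs satisfy $|z_{ij}|\le w$ has at most $K$ members.

Let $I$ be the number of pairs with $|z_{ij}|\le w$ in such a configuration. We claim that

$$I\lesssim NKw^{-1/2}\qquad\text{for }0<w\le1. \tag{5}$$

The proof uses Roth's orthogonality argument [11], now known as the high–low method [5, 7].

If several points $(x_i,y_i)$ lie in an axis-parallel square of side $w/2$, their mutual offsets are at most $w$ in absolute value. Such a square therefore contains at most $K$ of them. The same holds for the points $(\theta_i,\ell_i(0))$, because $z_{ij}=\ell_j(x_j)-\ell_i(x_j)$.

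Fix a smooth function $\varphi$ supported in $[-2,2]$ such that $\int\varphi=0$, $\varphi\ge1$ on $[-5/4,5/4]$, and $\varphi\ge0$ outside $(5/4,7/4)$. Fix a smooth function $\chi$ supported in $[-2,3]$ and equal to $1$ on $[-1,2]$. Let $B_j$ be the axis-parallel square of side $w/4$ centred at $(x_j,y_j)$, and define

$$f=\sum_j\mathbf 1_{B_j},\qquad g_i(x,y)=\chi(x)\,\varphi\Bigl(\frac{y-\ell_i(x)}w\Bigr),\qquad g=\sum_ig_i .$$

On $B_j$, the value $y-\ell_i(x)$ differs from $z_{ij}$ by at most $w/4$. By the first admissibility condition, $g_i\ge0$ on $B_j$. If $|z_{ij}|\le w$, then $g_i\ge1$ there. Thus $\langle f,g\rangle\ge Iw^2/16$. Also $f\le K$, so $\|f\|_2^2\le NKw^2$.

The function $\Phi(z)=\int\varphi(y)\varphi(y+z)\,dy$ is even, has integral zero and is supported in $[-4,4]$. Hence $\Phi=\Psi''$ for a smooth $\Psi$ supported in $[-4,4]$. We have

$$\langle g_i,g_j\rangle=w\int\chi(x)^2\,\Phi\Bigl(\frac{\ell_i(x)-\ell_j(x)}w\Bigr)dx .$$

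This is always $O(w)$. If $|\theta_i-\theta_j|>w$, two integrations by parts show that it is $O(w^4/|\theta_i-\theta_j|^3)$.

Suppose that the inner product is nonzero and $|\theta_i-\theta_j|\le2^\nu w$, where $\nu\ge0$. Then $|\ell_i(0)-\ell_j(0)|\le7\cdot2^\nu w$. For fixed $i$, there are $O(4^\nu K)$ such indices $j$. Therefore

$$\|g\|_2^2\lesssim NKw\sum_{\nu\ge0}4^\nu8^{-\nu}\lesssim NKw .$$

The Cauchy–Schwarz inequality now gives (5).

Next take an admissible configuration in $[0,1]^3$ with $0<w\le4$. Let $I(u,v)$ count the pairs with $|z_{ij}|\le w$, $|x_i-x_j|\le u$ and $|\theta_i-\theta_j|\le v$. We bound it using the affine rescaling of [5].

Cover the $(x,\theta)$-plane by the windows $[au,(a+2)u)\times[bv,(b+2)v)$, where $a,b\in\mathbb Z$. Each triple lies in four windows, and each counted pair lies in a common window. On one window, the map

$$(x,y,\theta)\mapsto\Bigl(\frac{x-au}{2u},\ \frac{y-bvx}{4uv},\ \frac{\theta-bv}{2v}\Bigr)$$

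divides all offsets by $4uv$. Its image is a $(w/(4uv),K)$-admissible configuration. If $uv\ge w$, apply (5) and sum over the windows. If $uv<w$, first increase $u$ until $uv=w$. In either case,

$$I(u,v)\lesssim NK\max\bigl(1,\sqrt{uv/w}\bigr).$$

Finally, group the pairs in Lemma 4 by rounding $u_{ij}$ and $v_{ij}$ up to numbers $u,v\in\{w,2w,4w,\dots\}$. There are $O(\log^2(2+1/w))$ groups. Each contributes at most

$$I(u,v)\log\bigl(1+2\sqrt{w/(uv)}\bigr)\lesssim NK\log(2+1/w).$$

Dividing by $Nw^{3/2}$, we reach the following bound.

**Lemma 5.** *A $(w,K)$-admissible configuration in $[0,1]^3$ with $0<w\le4$ has $O(Kw^{-3/2}\log^3(2+1/w))$ members.*

### 3.4 The size of the reduced cluster

Consider a $\tau$-irreducible family with $0<\tau\le1/2$. Move $a_i$ and $b_i$ straight towards $p_i$ until both are at distance $10$ from it. By the triangle inequality, the family remains irreducible.

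Fix $i$. Choose orthonormal coordinates $(X,Z)$ centred at $p_i$ in which $a_i,b_i$ are the points $(\pm\sqrt{100-\omega^2},\omega)$, with $0\le\omega\le10$. The ellipse $\{q:d(a_i,q,b_i)\le20+\tau\}$ has centre $(0,\omega)$. Its semiaxes are at least $10$ and $\sqrt{\omega^2+10\tau}$, respectively. Each $p_j$ with $j\ne i$ lies outside it and has $|X|\le1$, so

$$Z^2-2\omega Z+\omega^2X^2/100>5\tau .$$

At least an eighth of the positive $Z$-axes point into a common sector of angle $\pi/4$. Keep only these triples. After a rigid motion, we have $p_i=(x_i,y_i)\in[0,1]^2$, and the $i$-th $Z$-axis has direction $(-\theta_i,1)$ with $\theta_i\in[0,1]$. This defines a configuration in $[0,1]^3$.

Put $c_i=\sqrt{1+\theta_i^2}$ and $\omega_i=c_i\omega<15$. The coordinates of $p_j$ satisfy $Z=z_{ij}/c_i$ and $|X|=|c_i(x_j-x_i)+\theta_iZ|$. In particular, $X^2\le4(x_j-x_i)^2+2Z^2$. Substituting and multiplying by $c_i^2$ gives

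$$3z_{ij}^2-2\omega_iz_{ij}+\omega_i^2(x_j-x_i)^2/25>5\tau\qquad(i\ne j). \tag{6}$$

We split the configuration into classes according to $\omega_i$. In the class $\omega_i\le3\sqrt\tau$, inequality (6) forces $|z_{ij}|>\sqrt\tau/2$ for $i\ne j$. This class is $(\sqrt\tau/4,1)$-admissible. By Lemma 5, its size is $O(\tau^{-3/4}\log^3(1/\tau))$.

The other classes are given by $4w<\omega_i\le8w$, where $w=\frac34 2^\nu\sqrt\tau<4$ and $\nu=0,1,\dots$. Fix one of them. If $z_{ij}\in(w,2w)$, then $z_{ij}/\omega_i\in(1/8,1/2)$, which makes the left side of (6) negative. So the first admissibility condition holds.

For the second condition, take $N'\ge2$ members of the class with all $|z_{ij}|\le w$. Then $2-3z_{ij}/\omega_i\in[5/4,11/4]$, and for $i\neq j$ inequality (6) gives

$$z_{ij}<\frac{\omega_i(x_j-x_i)^2/25-5\tau/\omega_i}{2-3z_{ij}/\omega_i}\le w(x_j-x_i)^2-\frac{\tau}{5w}.$$

Put $\zeta_i=2wx_i-\theta_i$. By (2),

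$$\frac{2\tau}{5w}<(x_j-x_i)(\zeta_j-\zeta_i)\le4w\qquad(i\ne j).$$

We can therefore number these members so that both $x_i$ and $\zeta_i$ increase. By Cauchy–Schwarz,

$$(N'-1)\sqrt{\frac{2\tau}{5w}}\le\sum_{i<N'}\sqrt{(x_{i+1}-x_i)(\zeta_{i+1}-\zeta_i)}\le\sqrt{(x_{N'}-x_1)(\zeta_{N'}-\zeta_1)}\le2\sqrt w .$$

Thus the class is $(w,K)$-admissible with $K=O(w/\sqrt\tau)$. By Lemma 5, its size is $O((w\tau)^{-1/2}\log^3(1/\tau))$. These bounds decrease geometrically with $\nu$, and their sum gives the next lemma.

**Lemma 6.** *For $0<\tau\le1/2$, we have $M(\tau)=O(\tau^{-3/4}\log^3(1/\tau))$.*

It remains to sum over the quadtree. By Lemmas 2 and 6, a leaf of side $s\ge1/t$ contributes $O((st)^{3/4}\log^4(2st))$ nodes. Its parent is not deep, so every point of the leaf is within $32s$ of the cell boundary. Hence there are $O(1/s)$ leaves of side $s$.

If the cluster has margin $\sigma$, every nonempty leaf has side at least $s_0=\max(1/t,\sigma/32)$. Summing over dyadic sides $s$, the size of the output is at most a constant times

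$$t\sum_{s\ge s_0}(st)^{-1/4}\log^4(2st)\lesssim t\,(s_0t)^{-1/4}\log^4(2s_0t).$$

Since $t=\Theta(1/\varepsilon)$ and $s_0t=\Theta(1+\sigma/\varepsilon)$, Lemma 1 completes the proof of the upper bound.

**Theorem 1.** *Let $\varepsilon\in(0,1)$, $\sigma\in[0,1/4]$ and $r=1+\sigma/\varepsilon$. Algorithm 1 is an $(\varepsilon,\sigma)$-rule. It keeps $O(\varepsilon^{-1}r^{-1/4}\log^4(2r))$ nodes of every cluster $P$ of margin $\sigma$, and runs in time $O(|P|)+(2/\varepsilon)^{O(1)}$.*

## 4 Clusters that cannot be reduced

We now construct a cluster in which every node is indispensable for some instance. The building block is Pohoata's configuration, stated in our coordinates.

**Theorem 2 ([10]).** *For every $\eta>0$ there is $c_\eta>0$ with the following property. For each $\delta\in(0,1]$, some configuration in $[0,1]^3$ has at least $c_\eta\delta^{-3/2+2\eta}$ members and satisfies $|z_{ij}|\ge\delta$ for all $i\ne j$.*

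We recall his proof for completeness. Fix a totally real number field of degree $D\ge1/(2\eta)$, embedded in $\mathbb R$. Constants in this proof may depend on the field. Define $T$ by $\delta=(8T^2)^{-D}$. If $T<1$, one triple suffices.

Otherwise, let $a$ range over the algebraic integers of the field with all conjugates in $[-T,T]$. Let $b$ range over those of trace zero with all conjugates in $[-T^2,T^2]$. Counting lattice points gives $\Omega(T^{3D-2})=\Omega(\delta^{-3/2+1/D})$ triples $(a,a^2+b,2a)$.

The offset between two triples is $(a'-a)^2+b'-b$. If it vanishes, taking traces gives $a=a'$, and then $b=b'$. Otherwise it is a nonzero algebraic integer whose conjugates have absolute value at most $6T^2$. Its norm is a nonzero integer, so its absolute value is at least $(6T^2)^{1-D}$. The map

$$(x,y,\theta)\mapsto\Bigl(\frac{x+T}{2T},\ \frac{y+2Tx+4T^2}{8T^2},\ \frac{\theta+2T}{4T}\Bigr)$$

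sends the triples into $[0,1]^3$ and divides offsets by $8T^2$. This proves Theorem 2.

Now let $\varepsilon\le10^{-7}$ and $\sigma\in[0,1/4]$. Put

$$h=\max(\sigma,10^6\varepsilon)\le1/4,\qquad\delta=1000\sqrt{\varepsilon/h}\le1 .$$

We place small copies of the configuration from Theorem 2 along the left side of the cell. Let $P$ consist of the points

$$p_{i,\nu}=\Bigl(h(1+x_i),\ \frac3{10}+\frac{h(y_i+3\nu)}{20}\Bigr),\qquad\nu=0,\dots,\lfloor1/h\rfloor .$$

Then $P\subset[h,2h]\times[0.3,0.47]$, so $P$ has margin $\sigma$. Since $h/\varepsilon=\Theta(r)$, we have $|P|=\Omega_\eta(\varepsilon^{-1}r^{-1/4-\eta})$.

Assign to $p_{i,\nu}$ the line through it of slope $\theta_i/20$. The vertical offset of $p_{j,\nu'}$ from this line is $h(z_{ij}+3(\nu'-\nu))/20$. As $|z_{ij}|\le2$, every other node of $P$ has offset at least $h\delta/20$ in absolute value.

Fix $p\in P$ and an integer $J\ge1$. Let $\theta\in[0,1/20]$ be the slope of the line assigned to $p$, and let $s_0$ be the point of this line with abscissa $-h$. Define

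$$s_{2j}=s_0+(4j,0),\qquad s_{2j+1}=s_{2j}+(2,2\theta),\qquad L=2\sqrt{1+\theta^2}<2.003 .$$

Form an instance from the $J$ clusters $P+(4j,0)$, $1\le j\le J$, and the following $4J+8$ singletons:

- $s_i$ and $s_i+(0,2L)$ for $0\le i\le2J+2$;
- $s_0+(0,L)$ and $s_{2J+2}+(0,L)$.

These clusters occupy distinct cells. Each singleton has abscissa congruent to $-h$ modulo $1$, and the fractional part of its ordinate lies in $[0.26,0.58]$. The instance therefore has margin $\sigma$.

The singletons are the vertices of a slightly perturbed rectangle, a polygon all of whose sides have length $L$. Nonadjacent vertices are more than $2.5$ apart. The side $s_{2j}s_{2j+1}$ passes through $p+(4j,0)$. Consequently,

$$\mathrm{OPT}=(4J+8)L\le25J .$$

Consider a tour that uses no copy of $p$, and cut it at the singletons into $4J+8$ paths. A path of length $\Lambda$ has *excess* $\Lambda-L\ge0$. We claim that its excess is at least $250\varepsilon$ times the number of its interior nodes.

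Interior nodes belong to different copies of $P$, so they are at least $3$ apart. If $\Lambda\ge2.5$, there are at most $1+\Lambda/3\le\Lambda$ of them, while the excess is at least $\Lambda/6$. The claim holds in this case.

If $\Lambda<2.5$, there is at most one interior node. Suppose there is one, say $q\in P+(4j,0)$. Its distance from $s_{2j+1}$ exceeds $1$, and its distance from every singleton other than $s_{2j},s_{2j+1}$ exceeds $2$. One end of the path must therefore be $a=s_{2j}$, and the other end is $s_{2j-1}$ or $s_{2j+1}$. Let $e$ be the unit vector from $a$ towards that end. Projecting the second edge of the path onto $e$ shows that the excess is at least

$$|aq|-\langle q-a,e\rangle. \tag{7}$$

If the other end is $s_{2j-1}$, the angle between $e$ and $q-a$ exceeds $\pi/3$. Then (7) is at least $|aq|/2\ge h\ge250\varepsilon$.

If the other end is $s_{2j+1}$, let $z\ge h\delta/20$ be the absolute vertical offset of $q$ from the line $s_{2j}s_{2j+1}$. The squared distance from $q$ to this line is $z^2/(1+\theta^2)$, and $|aq|\le4h+z$. Hence (7) is at least

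$$\frac{|aq|^2-\langle q-a,e\rangle^2}{2|aq|}\ \ge\ \frac{z^2}{2(1+\theta^2)(4h+z)}\ \ge\ \frac{h\delta^2}{4000}=250\varepsilon .$$

The claim follows. The tour has length at least $\mathrm{OPT}+250\varepsilon J\ge(1+10\varepsilon)\mathrm{OPT}$, and we have proved the lower bound.

**Theorem 3.** *Let $0<\varepsilon\le10^{-7}$, $\sigma\in[0,1/4]$, $r=1+\sigma/\varepsilon$ and $\eta>0$. There is a cluster $P$ of margin $\sigma$ and size $\Omega_\eta(\varepsilon^{-1}r^{-1/4-\eta})$ with the following property. For every $p\in P$ and every integer $J\ge1$, some instance of margin $\sigma$ consists of $J$ translates of $P$ and $4J+8$ singletons, and deleting the copies of $p$ increases its optimum by a factor of at least $1+10\varepsilon$. In particular, every $(\varepsilon,\sigma)$-rule keeps all of $P$.*

For $\varepsilon>10^{-7}$, the lower bound in (1) holds after decreasing $c_\eta$, since every rule keeps a node. Theorems 1 and 3 therefore establish (1).

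The same arguments apply to arbitrary encodings of a cluster, including those that move nodes, as the rounding in [9] does. Take $\sigma=0$ and two distinct nonempty subsets of $P$, and choose $p$ in exactly one of them. Using these subsets in place of $P$ in the instance for $p$ gives optima whose ratio is at least $1+10\varepsilon$. If the optimum is to be recovered with relative error $\varepsilon$, all $2^{|P|}-1$ nonempty subsets must have different codes.

Conversely, run Algorithm 1 with accuracy $\varepsilon/2$ and record, leaf by leaf, the subcells of the selected nodes. This takes $O(1)$ bits per leaf and $O(\log(2st))$ bits per node in a leaf of side $s$. The sum in Section 3.4, with $\log^5$ in place of $\log^4$, is still $O(t)$. Decoding each node as the centre of its subcell changes the optimum by at most a further $\sqrt2k/t\le\varepsilon\,\mathrm{OPT}/2$.

**Corollary 1.** *For the planar EGTSP-$k$-GC with $k>4$, the following hold as $\varepsilon\to0$.*

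1. *For unrestricted grid clusters, $m(\varepsilon,0)=\Theta(1/\varepsilon)$.*
2. *For every fixed $\sigma\in(0,1/4]$, $m(\varepsilon,\sigma)=\varepsilon^{-3/4+o(1)}$.*
3. *Suppose that each cluster is encoded deterministically and separately from the others, and the positions of the cells are given. Then $\Theta(1/\varepsilon)$ bits per cluster are sufficient, and necessary in the worst case, to recover the optimum with relative error $\varepsilon$.*

## 5 Conclusion

We have determined how far a grid cluster can be reduced without looking at the rest of the instance. The quadratic bound given by rounding improves to $\Theta(1/\varepsilon)$, and to $\varepsilon^{-3/4+o(1)}$ for a fixed positive margin. Any GTSP algorithm can therefore be run on $O(k/\varepsilon)$ nodes at the cost of a factor $1+\varepsilon$, provided that $k>4$. For example, the first scheme of [9] then examines $(O(1/\varepsilon))^k$ choices of representatives instead of $(O(1/\varepsilon))^{2k}$.

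Two questions remain. The first is to close the gap of $r^{o(1)}$ in (1). The second concerns rules that may also inspect nearby cells, which our lower bound does not cover. A rule with access to the whole instance and unlimited time needs only one node per cluster, and we do not know how the required number falls as the inspected neighbourhood grows.
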